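\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\e}{\varepsilon}
\newcommand{\w}{\omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\dist}{dist}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\pb}{\begin{IEEEproof}}
\newcommand{\pe}{\end{IEEEproof}}

\begin{document}
\title{A Two-Point Formula for Optimal Sinusoidal Rejection under Semialgebraic Priors, with Application to Least Squares Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the smallest $L_2$ gain that is compatible with exact rejection of an unknown multi-sinusoidal disturbance. The plant is a known linear system satisfying the usual $H_\infty$ rank conditions. The number of sinusoids need not be bounded. For each number, the prior information may be any semialgebraic condition that leaves the phases free. We prove that the optimal gain is the larger of the ordinary $H_\infty$ optimum and an explicit quantity involving only two admissible disturbances at a time. The additive constant in the gain inequality may depend on the disturbance, and the compensator is nonlinear with growing memory. We then consider a network that tracks a drifting least squares solution and can relay measurements. Every node may be disturbed, but each frequency occurs at no more than $q$ nodes. If the frequencies can be arbitrarily low, the optimal gain equals that of ordinary least squares after deleting the worst $2q$ rows. If each node's frequencies are known, the worst case deletes only $q$ rows.
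\end{abstract}

\section{Introduction}

Consider a network that has to solve
\begin{align}\label{eq:main}
z=Hy
\end{align}
in the least squares sense, where $H\in\R^{N\times m}$ has rank $m$ and node $i$ measures the $i$th entry of $z$. Tang, Zhang, Li and Wang \cite{tang} studied the case in which each measurement carries sinusoids of unknown frequencies. They asked for two properties: exponential convergence to the exact solution, and a finite $L_2$ gain from an additional unstructured perturbation $w$ to the error.

In \cite{tang} each node removes its own sinusoids, which is possible because $z$ is constant. Once the solution drifts, a single node cannot tell a slow sinusoid from a motion of $y$. The network may still be able to do so. For instance, the four nodes in the example of \cite{tang} are disturbed at four different frequencies, whereas a motion of $y$ is seen by several nodes at once. Information of this kind is not linear, since the sum of two admissible disturbances need not be admissible. We ask how small the gain can be made with such information.

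{\em Literature review}: Distributed solvers for \eqref{eq:main} with accurate data are given in \cite{mou,liu}. The solver in \cite{tang} adds a frequency identifier of known order. Its gain is not evaluated there, and the robustness argument does not follow $w$ through the identifier. For linear plants, regulation with unknown frequencies was achieved under a bound on their number in \cite{marino}, with robustness to further disturbances in \cite{bin}, and for an unknown number of frequencies in Gaussian noise in \cite{liweiss}. These works do not optimize a worst-case gain. Norm bounds under a regulation constraint were studied in \cite{abedor,stoorvogel} for a known exosystem, where the disturbances form a linear space.

Nonlinear families of disturbances appear in secure estimation. Correcting $q$ corrupted sensors requires observability after the removal of any $2q$ \cite{fawzi}, and error bounds are available under this condition \cite{nakahira}. There the corruption is arbitrary but most sensors are clean, while here all sensors may be disturbed. Minimax estimation for finitely many linear models is treated in \cite{kjellqvist}. For static recovery in Euclidean norms, Kirszbraun's extension theorem \cite{kirszbraun} shows that the best gain is determined by pairs of hypotheses. Applied to signals, however, that theorem gives no causality.

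{\em Statement of contributions}: We show that pairs also determine the best gain of a causal controller. Theorem~\ref{thm:main} gives the exact value for every regular linear plant and every family of multi-sinusoids that is semialgebraic and has free phases. No bound is needed on the number, amplitudes, frequencies or separation of the sinusoids. Any gain above the optimum is achieved together with exponential convergence for $w=0$. Theorem~\ref{thm:ls} evaluates the formula for least squares tracking and gives the exact price of not knowing each node's frequencies.

The design cancels an average of candidate disturbances in place of a single estimate. It combines the averaging identity behind Kirszbraun's theorem with regret minimization, in the spirit of Blackwell \cite{blackwell}. The learning rule is a regularized leader with a predictable term \cite{rakhlin}. Its $L_p$ penalty follows \cite{kivinen}, and its use on the Fourier side is close to \cite{ostrovskii}.

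{\em Organization}: Section~\ref{sec:form} formulates the problem and Section~\ref{sec:alg} constructs the compensator. The two theorems are proved in Section~\ref{sec:sol} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes, and the Appendix proves three lemmas.

\section{Problem statement}\label{sec:form}

We write $\ip{\cdot}{\cdot}_I$ and $\|\cdot\|_I$ for the inner product and norm of $L_2(I)$. The subscript is omitted for $I=\R$ and is $T$ for $I=[0,T]$. A {\em multi-sinusoid} is a vector signal
\begin{align}\label{eq:ms}
c_0+\sum_{j=1}^k \mathrm{Re}\,(c_je^{\ii\w_jt}),\qquad 0<\w_1<\dots<\w_k,
\end{align}
with $c_0$ real and nonzero complex phasors $c_1,\dots,c_k$. For such signals put $\ip fg_{\rm av}=\lim_{T\to\infty}T^{-1}\ip fg_T$ and $\pow(f)=\ip ff_{\rm av}^{1/2}$. The set $RL_\infty$ consists of the proper real-rational matrices without imaginary poles, and $RH_\infty$ of the stable ones. They act on signals on $\R$ by convolution, which for a multi-sinusoid gives the steady-state response. Signals on $[0,\infty)$ are extended by zero.

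The network measures
\begin{align}\label{eq:ls}
\tilde z=Hy(t)+z^\perp+\e(t)+w_1(t),\qquad \dot y=\rho\, w_0 .
\end{align}
Here $\rho>0$ is known, $z^\perp\in\ker H^\top$ is an unknown constant, and $w=(w_0,w_1)$ is locally square integrable. Thus $y(t)$ is the least squares solution for the nominal data $Hy(t)+z^\perp$. The measurements of \cite{tang} correspond to $w_0=0$. Let $H^+=(H^\top H)^{-1}H^\top$.

\begin{ass}\label{ass:sparse}
For given $\w_0\ge0$ and $1\le q\le N$, each $\e_i$ is a finite sum of sinusoids with frequencies larger than $\w_0$, and no frequency occurs at more than $q$ nodes.
\end{ass}

\begin{ass}\label{ass:net}
The network can run a finite-dimensional linear time-invariant solver whose estimates converge exponentially to $H^+z$ for all constant data $z$ and initial states. The matrix $H$ is known at design time, and measurements can be relayed to every node with delay at most $\tau$.
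\end{ass}

Such a solver exists on every strongly connected weight-balanced digraph \cite{gharesifard,tang}. The delay $\tau$ can be any finite number. A solver for \eqref{eq:ls} with estimates $x_i$ {\em has gain} $\gamma$ if $\|x_i-y\|_T\le\gamma\|w\|_T+\delta$ for all $i$, $T$ and $w$. The constant $\delta$ may depend on $z^\perp$, $\e$ and a bound on the initial conditions.

We treat this as a case of the following problem:
\begin{align}\label{eq:plant}
e=T_1w+T_2(u-\theta^u)+\zeta_1,\qquad r=\theta^r+T_3w+\zeta_3,\qquad t\ge0 .
\end{align}
The matrices $T_1,T_2,T_3\in RH_\infty$ are known, $r$ is measured, $u$ is to be chosen, and $e$ is the error. The pair $(\zeta_1,\zeta_3)$ is the free response of a fixed stable realization from an unknown initial state $\xi(0)$. The unknown multi-sinusoid $\theta=(\theta^r,\theta^u)$ belongs to a known nonempty family $\D$.

The observer-based Youla parametrization \cite{francis} puts a stabilizable and detectable plant into this form. Then $r$ is the observer residual, $\theta^r$ is the trace of the disturbance in $r$, and $\theta^u$ is the steady-state input chosen to cancel it. The error $e$ is measured from that steady state.

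\begin{prob}\label{prob}
Given $\gamma$, find a causal map $r\mapsto u$ and a constant $c$ such that
\begin{align}\label{eq:goal}
\|e\|_T\le\gamma\|w\|_T+\delta,\qquad \|u-\theta^u\|_T\le c\|w\|_T+\delta
\end{align}
for all $\theta\in\D$, $\xi(0)$, $w$ and $T$, where $\delta$ depends only on $\theta$ and a bound on $|\xi(0)|$.
\end{prob}

Let $\gamma^*(\D)\in[0,\infty]$ be the infimum of the solvable levels. Nonlinear and time-varying maps are allowed.

\begin{ass}\label{ass:reg}
For all $\w\in\R\cup\{\infty\}$, $T_2(\ii\w)$ has full column rank and $T_3(\ii\w)$ has full row rank.
\end{ass}

\begin{ass}\label{ass:prior}
For each $k$, the parameters $(\w_1,\dots,\w_k,c_0,\dots,c_k)$ of the members of $\D$ with $k$ frequencies form a semialgebraic set. This set is invariant under $c_j\mapsto e^{\ii\phi}c_j$ for every $j\ge1$ and $\phi\in\R$.
\end{ass}

Assumption~\ref{ass:reg} is the standard regularity condition of $H_\infty$ control. A set is semialgebraic if it is a finite Boolean combination of real polynomial inequalities. Assumption~\ref{ass:prior} therefore covers frequency bands, amplitude bounds, harmonic relations between frequencies, a prescribed number of sinusoids per sensor, sparsity patterns, and disturbance paths with unknown real parameters.

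Two numbers will describe the answer. The first is the optimum without disturbances,
\[
\gamma_\infty=\inf_{Q\in RH_\infty}\|T_1+T_2QT_3\|_\infty .
\]
The second, $\gamma_2(\D)\in[0,\infty]$, is the infimum of all $\gamma\ge0$ such that
\begin{align}\label{eq:two}
\pow(T_1w+T_2d^u)\le\gamma\pow(w)
\end{align}
for every difference $d=(d^r,d^u)\in\D-\D$ and every multi-sinusoid $w$ with $T_3w=d^r$. Such a $w$ makes one admissible disturbance look exactly like another.

\section{Algorithm Design}\label{sec:alg}

Throughout this section Assumptions~\ref{ass:reg} and \ref{ass:prior} hold. Fix a delay $\tau\ge0$, a matrix $Q\in RH_\infty$ and a number
\begin{align}\label{eq:level}
\gamma>\max\{\|T_1+T_2QT_3\|_\infty,\ \gamma_2(\D)\}.
\end{align}
The controller is
\begin{align}\label{eq:ctrl}
u=Qb+\bar\theta^u,\qquad b=r-\bar\theta^r ,
\end{align}
where $\bar\theta$ is produced by a compensator. We first bound the cost of an error in $\bar\theta$, then localize \eqref{eq:two} in time, and finally define $\bar\theta$. The three lemmas are proved in the Appendix.

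\subsection{Cost of a compensation error}

\begin{lem}\label{lem:form}
There are $\eta,C_0>0$ and $M,V\in RL_\infty$, with $V$ Hermitian on the imaginary axis, such that the following hold. For all $w,d\in L_2(\R)$, with $b^\circ=T_3w+d^r$,
\begin{align}\label{eq:form}
\|T_1w+T_2(Qb^\circ-d^u)\|^2+\eta(\|w\|^2+\|b^\circ\|^2+\|d\|^2)
\le\gamma^2\|w\|^2+2\ip{b^\circ}{Md}+\ip d{Vd}.
\end{align}
For all $d\in\D-\D$,
\begin{align}\label{eq:av}
\ip d{Vd}_{\rm av}\le-2\eta\pow(d)^2,\qquad \pow(d)\le C_0\pow(d^r).
\end{align}
\end{lem}

The form $V$ is negative on differences of admissible disturbances. It need not be negative on their linear span.

\subsection{Passage to finite windows}

Two close frequencies are orthogonal on average but not on a given window. The next lemma deals with this, and is the only place where semialgebraicity is used.

\begin{lem}\label{lem:local}
There are nonempty sets $\D_1\subset\D_2\subset\cdots$ with union $\D$, each given by a finite union of compact sets of parameters in \eqref{eq:ms}, with the following property. Let $W\in RL_\infty$ be Hermitian on the imaginary axis, and let $\ip d{Wd}_{\rm av}\le0$ on $\D-\D$. Then for every $\ell$ and $\eta'>0$ there is a length $L$ such that
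\[
\ip d{Wd}_I\le\eta'\|d\|_I^2
\]
for all $d\in\D_\ell-\D_\ell$ and all bounded intervals $I$ with $|I|\ge L$.
\end{lem}

Apply the lemma to $V+2\eta\,\mathrm{Id}$ and to the constant form $|d|^2-C_0^2|d^r|^2$. We get a nondecreasing sequence $L_\ell$ such that
\begin{align}\label{eq:local}
\ip d{Vd}_I\le-\eta\|d\|_I^2,\qquad \|d\|_I\le2C_0\|d^r\|_I
\qquad(d\in\D_\ell-\D_\ell,\ |I|\ge L_\ell).
\end{align}

\subsection{Averaging compensator}

Let $n_0>\max\{2,\tau\}$ be an integer, to be chosen large. Divide $[0,\infty)$ into consecutive {\em blocks} $P_n=[t_n,t_{n+1})$ of length $n^5$, for $n\ge n_0$. Divide $P_n$ into $n^4$ {\em slots} of length $n$. For a slot $I$, let $I^\circ$ be $I$ without its last $\tau$ time units. Let $J_n$ be the first half of $[t_n-(n-1)^5,t_n)$. The intervals $J_n$ are disjoint, have length at least $n$, and end before $t_n-\tau$.

Put $\Lambda f=(f,Mf,Vf)$. On block $n$ we use the norm
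\[
\|F\|_*^2=\sum_a\big\|\widehat{1_{P_n}F_a}\big\|_{L_{4/3}(\R)}^2 ,
\]
where $F_a$ are the components of $F$ and $\widehat g(\nu)=\int g(t)e^{-2\pi\ii\nu t}\dd t$.

\begin{lem}\label{lem:est}
There are $\alpha>0$ and a nondecreasing sequence $B_\ell\ge1$, independent of $n_0$, such that for all $f\in\D_\ell-\D_\ell$, all $n$, all slots $I\subset P_n$ and $Z\in\{M,V\}$,
\begin{align}
\sup_I|\Lambda f|&\le B_\ell\, n^{-1/2}\|f\|_I,\label{eq:sup}\\
|(Z(1_If)-1_IZf)(t)|&\le B_\ell\, n^{-1/2}e^{-\alpha\dist(t,\partial I)}\|f\|_I\quad(t\in\R),\label{eq:comm}\\
\|f\|_{P_n}+n^{5/4}\|\Lambda f\|_*&\le B_\ell\|f\|_{J_n}.\label{eq:extra}
\end{align}
\end{lem}

Let $\ell_n$ be the largest $\ell\le n$ with $L_\ell\le n$ and $B_\ell\le n^{1/8}$. It exists when $n_0$ is large, and $\ell_n\to\infty$. On block $n$, with slots $I_1,I_2,\dots$, the compensator takes two steps.

{\em Fitting}: Choose $\theta_n^{\rm f}\in\D_{\ell_n}$ to minimize $\|r-(\theta_n^{\rm f})^r\|_{J_n}$. On the first block use a fixed $\theta^0\in\D_1$ instead.

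{\em Averaging}: For a probability measure $\mu$ on $\D_{\ell_n}-\theta_n^{\rm f}$, let $f_\mu=\int f\dd\mu(f)$ be its mean. At the start of $I_j$, choose $\mu_j$ to maximize
\begin{align}\label{eq:leader}
\Phi_j(\mu)=\sum_{i<j}\ip{\Lambda f_\mu}{g_i}+\sum_{i\le j}\int\ip f{Vf}_{I_i}\dd\mu(f)-\frac{n^{3/2}}2\|\Lambda f_\mu\|_*^2 .
\end{align}
Then set
\begin{align}\label{eq:out}
\bar\theta=\theta_n^{\rm f}+f_{\mu_j}\ \text{ on }I_j,\qquad
g_j=\big(-1_{I_j}Vf_{\mu_j},\ \ 2\cdot1_{I_j^\circ}\,b,\ \ -1_{I_j}f_{\mu_j}\big).
\end{align}

Both optima exist by compactness, since $\Phi_j$ is weakly upper semicontinuous. Ties are broken by any fixed rule. The value $\bar\theta(t)$ depends only on $r$ up to time $t-\tau$.

\begin{rem}
The reason for averaging is the identity
\begin{align}\label{eq:kir}
\int\mathcal Q(f-f_\mu)\dd\mu(f)=\frac12\iint\mathcal Q(f-f')\dd\mu(f)\dd\mu(f'),
\end{align}
valid for every quadratic form $\mathcal Q$. By \eqref{eq:local}, cancelling the mean is safe on average over the candidates, even though the mean need not be admissible. The rule \eqref{eq:leader} turns this into a guarantee for each candidate.
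\end{rem}

\section{Solvability analysis}\label{sec:sol}

We first solve Problem~\ref{prob} and then return to the network.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:reg} and \ref{ass:prior},
\begin{align}\label{eq:formula}
\gamma^*(\D)=\max\{\gamma_\infty,\gamma_2(\D)\}=\sup_{\theta,\theta'\in\D}\gamma^*(\{\theta,\theta'\}).
\end{align}
For every $\tau\ge0$ and all $Q$ and $\gamma$ satisfying \eqref{eq:level}, the controller \eqref{eq:ctrl}, \eqref{eq:out} solves Problem~\ref{prob} when $n_0$ is large enough. If $w=0$, it makes $e$ and $u-\theta^u$ converge to zero exponentially.
\end{thm}

\pb
We write $C$ for constants independent of $n_0$, $n$, $\theta$, $w$, $\xi(0)$ and $T$. Constants $\delta$ may also depend on $n_0$, $\theta$ and a bound on $|\xi(0)|$.

{\em Step 1: one block.} Fix $n$ and any $\theta_n\in\D_{\ell_n}$, and put $f^*=\theta_n-\theta_n^{\rm f}$ and $B=B_{\ell_n}$. For the slot $I=I_j$ define
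\[
d_I=f^*-f_{\mu_j},\qquad S_I=\int\|f-f_{\mu_j}\|_I^2\dd\mu_j,\qquad
E_I=\int\|f^*-f\|_I^2\dd\mu_j=\|d_I\|_I^2+S_I .
\]
The signal $d_I$ is defined on $\R$ and equals $\theta_n-\bar\theta$ on $I$. It is an average of members of $\D_{\ell_n}-\D_{\ell_n}$. Hence it satisfies \eqref{eq:sup} and \eqref{eq:comm} with $E_I^{1/2}$ in place of $\|f\|_I$. We claim that
\begin{align}\label{eq:block}
\sum_{I\subset P_n}\big(2\ip b{Md_I}_{I^\circ}+\ip{d_I}{Vd_I}_I+\eta S_I\big)
\le\frac C{\sqrt n}\Big(\|f^*\|_{J_n}^2+\|b\|_{P_n}^2+\sum_{I\subset P_n}E_I\Big).
\end{align}

Let $h_j(f)=\ip{\Lambda f}{g_j}+\ip f{Vf}_{I_j}$. By \eqref{eq:out}, $h_j(f)$ differs from
\[
2\ip b{M(f-f_{\mu_j})}_{I_j^\circ}+\ip{f-f_{\mu_j}}{V(f-f_{\mu_j})}_{I_j}
\]
by a term independent of $f$. By \eqref{eq:kir} and \eqref{eq:local}, the $\mu_j$-average of this expression is at most $-\eta S_{I_j}$. The left side of \eqref{eq:block} is therefore at most the regret
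\[
\mathcal R=\sum_j\Big(h_j(f^*)-\int h_j\dd\mu_j\Big).
\]

In $L_p$ with $1<p\le2$ one has $\frac12(\|x+y\|^2+\|x-y\|^2)\ge\|x\|^2+(p-1)\|y\|^2$ \cite{bcl}. Use this with $p=4/3$ and compare the maximizer $\mu_j$ with $(\mu+\mu_j)/2$. With $\Delta=\Lambda(f_\mu-f_{\mu_j})$, this gives
\[
\Phi_j(\mu)\le\Phi_j(\mu_j)-\tfrac1{12}n^{3/2}\|\Delta\|_*^2 .
\]
For a scalar $g$ supported on an interval of length $L$, the Hausdorff--Young and H\"older inequalities give
\begin{align}\label{eq:hy}
\|\widehat g\|_{L_4}\le\|g\|_{L_{4/3}}\le L^{1/4}\|g\|.
\end{align}
Hence $\ip\Delta{g_j}\le n^{1/4}\|\Delta\|_*\|g_j\|$. Define
\[
\Psi_j(\mu)=\sum_{i\le j}\int h_i\dd\mu-\tfrac12n^{3/2}\|\Lambda f_\mu\|_*^2 ,
\]
so that $\Psi_j(\mu)=\Phi_j(\mu)+\ip{\Lambda f_\mu}{g_j}$ for $j\ge1$. Maximizing over $\|\Delta\|_*$ yields
\[
\max\Psi_j\le\Psi_j(\mu_j)+\frac3n\|g_j\|^2\le\max\Psi_{j-1}+\int h_j\dd\mu_j+\frac3n\|g_j\|^2 .
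\]
Sum over $j$, use $\Psi_0\le0$, and evaluate the last $\Psi_j$ at the point mass at $f^*$. We obtain
\[
\mathcal R\le\tfrac12n^{3/2}\|\Lambda f^*\|_*^2+\frac3n\sum_j\|g_j\|^2 .
\]
By \eqref{eq:extra}, the first term is at most $B^2\|f^*\|_{J_n}^2/n$. By \eqref{eq:sup},
\[
\|g_j\|^2\le4\|b\|_{I_j}^2+2B^2\big(E_{I_j}+\|f^*\|_{I_j}^2\big).
\]
Since $\|f^*\|_{P_n}\le B\|f^*\|_{J_n}$ and $B^4\le\sqrt n$, \eqref{eq:block} follows.

{\em Step 2: several blocks.} Let $P$ be a finite union of blocks, with a member $\theta_n\in\D_{\ell_n}$ chosen for each. Let $d=\sum_{I\subset P}1_Id_I$, take any $w\in L_2(\R)$, and put $b^\circ=T_3w+d^r$. Define
\[
X^2=\|w\|^2+\|b^\circ\|^2+\sum_{I\subset P}E_I,\qquad
\sigma=\|b-b^\circ\|_P,\qquad
F^2=\sum_{P_n\subset P}\|\theta_n-\theta_n^{\rm f}\|_{J_n}^2 .
\]
All three are finite. The slot endpoints are at least one unit apart, so $\sum_Ie^{-\alpha\dist(t,\partial I)}\le C$. Thus \eqref{eq:comm} and the Cauchy--Schwarz inequality give
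\[
\Big\|Zd-\sum_{I\subset P}1_IZd_I\Big\|\le Cn_0^{-3/8}X,\qquad Z\in\{M,V\}.
\]
Also, \eqref{eq:sup} gives $\|Md_I\|_{I\setminus I^\circ}\le\sqrt\tau\,n_0^{-3/8}E_I^{1/2}$. Replace $b^\circ$ by $b$ on $P$, at a cost of at most $C\sigma X$, and then use these two bounds:
\[
2\ip{b^\circ}{Md}+\ip d{Vd}\le\sum_{I\subset P}\big(2\ip b{Md_I}_{I^\circ}+\ip{d_I}{Vd_I}_I\big)+C\sigma X+Cn_0^{-3/8}X^2 .
\]
Insert this and \eqref{eq:block} into \eqref{eq:form}. The terms multiplied by $\eta$ add up to $\eta X^2$, and $\|b\|_P\le X+\sigma$. For large $n_0$, Young's inequality gives
\begin{align}\label{eq:energy}
\|T_1w+T_2(Qb^\circ-d^u)\|^2+\frac\eta2X^2\le\gamma^2\|w\|^2+C\sigma^2+Cn_0^{-1/2}F^2 .
\end{align}

{\em Step 3: the gain.} Let $\theta$ be the true disturbance and fix $T$. By causality we may assume that $w$ vanishes outside $[0,T]$. Let $P$ consist of the blocks that meet $[0,T]$. Take $\theta_n=\theta$ if $n>n_0$ and $\theta\in\D_{\ell_n}$, and $\theta_n=\theta^0$ otherwise. The second case occurs for a finite set of $n$ that does not depend on $w$ or $T$.

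On $P_n$ we have $b-b^\circ=\zeta_3+\theta^r-\theta_n^r$, so $\sigma\le\delta$. The first block contributes nothing to $F$. For $n>n_0$, the fitting step and \eqref{eq:local} give
\begin{align}\label{eq:fit}
\|\theta_n-\theta_n^{\rm f}\|_{J_n}\le4C_0\|r-\theta_n^r\|_{J_n}=4C_0\|T_3w+\zeta_3+\theta^r-\theta_n^r\|_{J_n}.
\end{align}
Hence $F\le C\|w\|+\delta$. For large $n_0$, \eqref{eq:energy} becomes
\[
\|T_1w+T_2(Qb^\circ-d^u)\|^2+\frac\eta4X^2\le\gamma^2\|w\|^2+\delta .
\]
By \eqref{eq:ctrl}, $u-\theta^u$ differs from $Qb^\circ-d^u$ by at most $\delta$ in $L_2[0,T]$. Since $T_2$ is causal and $\|Qb^\circ-d^u\|\le CX$, both inequalities in \eqref{eq:goal} follow.

{\em Step 4: convergence.} Let $w=0$, and let $n>n_0$ be so large that $\theta\in\D_{\ell_n}$. Apply \eqref{eq:energy} and \eqref{eq:fit} with $P=P_n$ and $\theta_n=\theta$. Together with \eqref{eq:sup} they give
\begin{align}\label{eq:conv}
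\sup_{P_n}|\theta-\bar\theta|\le X\le C\|\zeta_3\|_{[t_{n-1},\infty)} .
\end{align}
The signal $\zeta_3$ decays exponentially and $t_{n-1}/t_{n+1}\to1$. Therefore $\theta-\bar\theta$ decays exponentially, and so do $b$, $u-\theta^u$ and $e$.

{\em Step 5: lower bounds.} Let any causal map solve Problem~\ref{prob} at level $\gamma$. This step does not use Assumption~\ref{ass:prior}.

Take $\theta,\theta'\in\D$, $d=\theta-\theta'$, and a multi-sinusoid $w$ with $T_3w=d^r$. With disturbance $\theta$, no perturbation and $\xi(0)=0$, the measurement is $\theta^r$. The response $u^0$ then satisfies $u^0-\theta^u\in L_2[0,\infty)$. With disturbance $\theta'$, perturbation $w$ and the corresponding steady-state value of $\xi(0)$, the measurement is again $\theta^r$. In this second experiment $e-(T_1w+T_2d^u)\in L_2[0,\infty)$. Divide \eqref{eq:goal} by $\sqrt T$ and let $T\to\infty$ to get \eqref{eq:two}. Thus $\gamma\ge\gamma_2(\D)$.

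Under Assumption~\ref{ass:reg}, the four-block distance formula \cite{feintuch,francis} states that
\[
\gamma_\infty=\sup\big\{\dist(T_1w,\,T_2L_2[0,\infty)):\ w\in L_2(\R),\ \|w\|=1,\ T_3w=0\text{ on }(-\infty,0)\big\}.
\]
Take such a $w$ and $a>0$. Apply the disturbance $\theta$ and the perturbation $a\,w(\cdot-t')$, with $\xi(0)$ the state produced by the negative-time part of this perturbation. For large $t'$ we have $|\xi(0)|\le1$. On $[0,t')$ the measurement is $\theta^r$, so $u=u^0$ there. Also $u-\theta^u\in L_2[0,\infty)$ by \eqref{eq:goal}. Consequently,
\[
\gamma a+\delta\ge a\dist(T_1w,T_2L_2[0,\infty))-a\|T_1w\|_{(-\infty,-t')}-\|T_2\|_\infty\|u^0-\theta^u\|_{[0,\infty)} .
\]
Letting $t'\to\infty$ and then $a\to\infty$ gives $\gamma\ge\gamma_\infty$.

Steps 3 and 5 prove the first equality in \eqref{eq:formula}. Step 5 applies to every pair $\{\theta,\theta'\}$, and a controller for $\D$ also serves each pair. This proves the second equality.
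\pe

\begin{rem}
Some condition like semialgebraicity is necessary. Let $T_1=0$ and $T_2=T_3=1$. Let $\theta^r=\cos(\w t+\phi)$ with $\w\in[1,2]$, and let $\theta^u=\theta^r$ for rational $\w$ and $\theta^u=0$ otherwise. Then $\gamma_\infty=0$ and $\gamma_2=1$. Suppose a controller has finite gain, with constants $\delta(\w)$ at $\phi=0$. For rational $\w$ and irrational $\w'$, the measurement $\cos\w t$ gives
\[
\|\cos\w t\|_T\le\gamma\|\cos\w t-\cos\w't\|_T+\delta(\w)+\delta(\w').
\]
Hence, for each $j$, the closure of the set of irrational $\w'$ with $\delta(\w')\le j$ contains no rational number. The irrationals in $[1,2]$ would be a countable union of closed sets, contrary to Baire's theorem.
\end{rem}

We now return to \eqref{eq:ls}. Let $H_i$ be the $i$th row of $H$, and define
\[
\lambda_j=\min_{|S|\le j}\lambda_{\min}\Big(\sum_{i\notin S}H_i^\top H_i\Big),\qquad
\Gamma_j=\max\Big\{\lambda_0^{-1/2},\ \big(\lambda_j+\w_0^2/\rho^2\big)^{-1/2}\Big\},
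\]
where $S$ ranges over sets of nodes and $0^{-1/2}=\infty$.

\begin{thm}\label{thm:ls}
Under Assumption~\ref{ass:sparse}, no causal solver for \eqref{eq:ls}, even a centralized one, has gain below $\Gamma_{2q}$. If Assumption~\ref{ass:net} also holds, then for every $\gamma>\Gamma_{2q}$ the network has a solver with gain $\gamma$ whose estimates converge exponentially to $y$ when $w=0$. If the list of frequencies of each node is known, the supremum of the optimal gain over admissible lists is $\Gamma_q$.
\end{thm}

\pb
Let the columns of $U$ be an orthonormal basis of $\ker H^\top$. Write an estimate as $x=H^+\tilde z+u$, and put $r=(U^\top\tilde z,\ \frac s{s+1}H^+\tilde z)$ with the filter started at zero. The signals $\tilde z$ and $r$ determine each other causally. With $e=x-y$ we obtain \eqref{eq:plant}, where
\[
T_1=\begin{bmatrix}0&H^+\end{bmatrix},\qquad T_2=I_m,\qquad
T_3=\begin{bmatrix}0&U^\top\\ \frac\rho{s+1}I_m&\frac s{s+1}H^+\end{bmatrix},
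\]
\[
\theta^r=\Big(U^\top(z^\perp+\e),\ \tfrac s{s+1}H^+\e\Big),\qquad\theta^u=-H^+\e .
\]
The state obeys $\dot\xi=-\xi+\rho w_0-H^+w_1$, and $\xi(0)-y(0)$ is determined by $\e$. Assumption~\ref{ass:reg} holds. Assumption~\ref{ass:prior} holds because sparsity is a semialgebraic condition and the phasors of $\theta$ depend rationally and injectively on those of $\e$. The second inequality in \eqref{eq:goal} follows from the first, since $T_2=I_m$.

We compute $\gamma_2$ one frequency at a time. At frequency zero $d^u$ vanishes, so the ratio in \eqref{eq:two} is at most $\|H^+\|=\lambda_0^{-1/2}$. Equality is attained with $d=0$, $w_0=0$ and a constant $w_1$ in the range of $H$.

At a frequency $\w>0$, let $c$ be the phasor of the difference of two disturbances. It is zero if $\w\le\w_0$. Otherwise it can be any vector with at most $2q$ nonzero entries. For phasors, $T_3w=d^r$ is equivalent to
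\[
w_1=c+Hv,\qquad w_0=-\ii\w v/\rho\qquad\text{for some }v\in\mathbb C^m .
\]
Then $T_1w+T_2d^u=v$ and $|w|^2=|c+Hv|^2+\w^2|v|^2/\rho^2$. For $\w>\w_0$ and $|v|=1$, the minimum of this over $c$ and $v$ is $\lambda_{2q}+\w^2/\rho^2$. For $\w\le\w_0$ it is at least $\lambda_0$. Hence $\gamma_2=\Gamma_{2q}$. Taking $Q=0$ shows that $\gamma_\infty\le\lambda_0^{-1/2}$, so Theorem~\ref{thm:main} gives $\gamma^*=\Gamma_{2q}$.

For the network, let $G_i^0\in RH_\infty$ map the data to the $i$th estimate of the solver in Assumption~\ref{ass:net}. Then $\|G_i^0(\ii\w)-H^+\|\le C|\w|$. Speed this solver up and add a local low-pass filter to obtain $G_i(s)=\frac a{s+a}G_i^0(s/a^2)$. For $a\ge1$,
\[
\|G_i\|_\infty\le\|H^+\|+C/a,\qquad\|(G_iH-I_m)/s\|_\infty\le C/a .
\]
The matrix $Q_i=\big[\,G_iU\quad\frac{s+1}s(G_iH-I_m)\,\big]$ is in $RH_\infty$ and satisfies
\[
H^+\tilde z+Q_ir=G_i\tilde z,\qquad T_1+Q_iT_3=\big[\,\tfrac\rho s(G_iH-I_m)\quad G_i\,\big].
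\]
So \eqref{eq:level} holds for large $a$. With $Q=Q_i$, the controller \eqref{eq:ctrl} gives
\[
x_i=G_i\tilde z+\bar\theta^u-Q_i\bar\theta^r .
\]
The first term is produced by the linear distributed solver, whose initial state adds only an exponentially decaying signal. Node $i$ computes the other terms from measurements that are at least $\tau$ old. Theorem~\ref{thm:main} gives the gain and the convergence.

If the lists are known, $c$ is supported on the known set of at most $q$ nodes that carry $\w$. The same argument applies, and the supremum over lists is $\Gamma_q$.
\pe

\begin{rem}
For $\w_0=0$ the optimal gain is $\lambda_{2q}^{-1/2}$, whatever the drift scale $\rho>0$. It is finite exactly when $H$ keeps rank $m$ after any $2q$ rows are deleted. In this case no linear solver has finite gain, even a time-varying one. By superposition it would also work for $q=N$, where $\Gamma_{2q}=\infty$.
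\end{rem}

\begin{rem}
A centralized solver needs no drift model if $\lambda_{2q}>0$. Take $w=w_1$, $r=U^\top\tilde z$, $T_1=H^+$, $T_3=U^\top$ and $Q=0$. The computation above gives $\gamma_2=\lambda_{2q}^{-1/2}$, and $y$ does not enter \eqref{eq:plant}. Since $\zeta_3=0$, \eqref{eq:conv} shows that for $w_1=0$ an arbitrary signal $y(t)$ is recovered exactly after a finite time, although every sensor may be disturbed.
\end{rem}

\section{Numerical example}\label{sec:ex}

We evaluate Theorem~\ref{thm:ls} for $N=4$, $m=2$ and $\w_0=0$. The matrix $H_a$ is the one used in \cite{tang},
\[
H_a=\begin{bmatrix}0.0479&0.7514&0.5931&0.1329\\0.0176&0.0724&0.2320&0.5721\end{bmatrix}^\top,
\]
and $H_b$ has rows $[\cos(\pi i/4)\ \ \sin(\pi i/4)]$ for $i=1,\dots,4$. The table lists values of the formula. They do not come from a simulation.

\begin{center}
\begin{tabular}{lccc}
\hline
Information on the sinusoids & Optimal gain & $H_a$ & $H_b$\\ \hline
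None present & $\lambda_0^{-1/2}$ & $1.90$ & $0.71$\\
No shared frequency, lists known (worst case) & $\lambda_1^{-1/2}$ & $7.44$ & $1.00$\\
No shared frequency, lists unknown & $\lambda_2^{-1/2}$ & $948$ & $1.85$\\
No restriction & $\infty$ & $\infty$ & $\infty$\\ \hline
\end{tabular}
\end{center}

For $H_b$, not knowing the lists raises the gain by a factor below two. For $H_a$ the factor exceeds one hundred, because rows $1$ and $3$ are almost parallel. A slow sinusoid at node $2$ is then almost indistinguishable from one at node $4$ combined with a motion of $y$.

\section{Conclusion}\label{sec:con}

For regular linear plants and semialgebraic families of multi-sinusoids with free phases, the optimal gain of exact rejection is determined by pairs of disturbances. In least squares tracking, not knowing each node's frequencies changes the number of rows lost in the gain formula from $q$ to $2q$. The compensator that approaches the optimum optimizes over probability measures and has growing memory, and in a network it uses relayed measurements. Its constant $\delta$ is not uniform over the family. Whether the same gains can be approached with a fixed number of states and short local messages remains open.

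\appendix

\subsection{Proof of Lemma \ref{lem:form}}

Choose $\gamma_1<\gamma$ that still satisfies \eqref{eq:level}. At a fixed $\w\in\R\cup\{\infty\}$, and for given vectors $b$ and $d$, maximize
\[
|T_1w+T_2(Qb-d^u)|^2-\gamma_1^2|w|^2\quad\text{subject to}\quad T_3w=b-d^r .
\]
On $\ker T_3$ the matrix $T_1$ agrees with $T_1+T_2QT_3$, so the objective is strictly concave there. As $T_3$ is onto, the Lagrange equations are nonsingular at every $\w$. The maximum is therefore a Hermitian form
\[
b^*Ab+2\,\mathrm{Re}\,b^*Md+d^*V_0d,\qquad A,M,V_0\in RL_\infty .
\]
For $d=0$ the objective is $|(T_1+T_2QT_3)w|^2-\gamma_1^2|w|^2$, and $|b|\le\|T_3\|_\infty|w|$. Hence $A$ is uniformly negative definite.

Now let $d\in\D-\D$. Apply \eqref{eq:two} to $w=T_3^*(T_3T_3^*)^{-1}d^r$. Since $T_2$ is uniformly injective, this gives $\pow(d)\le C_0\pow(d^r)$.

Next take $b=0$ and the maximizer at each frequency of $d$. These maximizers form a multi-sinusoid $w$ with $T_3(-w)=d^r$. Applying \eqref{eq:two} to $-w$ gives
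\[
\ip d{V_0d}_{\rm av}\le-(\gamma_1^2-\gamma_2^2)\pow(w)^2\le-\frac{\gamma_1^2-\gamma_2^2}{C_0^2\|T_3\|_\infty^2}\pow(d)^2 .
\]
Put $V=V_0+\eta\,\mathrm{Id}$ with $\eta>0$ small. Then \eqref{eq:av} holds, and \eqref{eq:form} follows from Parseval's identity.

\subsection{Proof of Lemma \ref{lem:local}}

{\em Construction.} Let $Y$ be a nonempty semialgebraic set of parameters with $k$ frequencies, invariant under phase changes. Let $Y^\circ$ consist of the points near which $Y$ is a $C^1$ submanifold of dimension $\dim Y$ on which the projection to $(\w_1,\dots,\w_k)$ has constant rank. By quantifier elimination and semialgebraic stratification \cite[Chs.~2 and 9]{bcr}, $Y^\circ$ is semialgebraic and $\dim(Y\setminus Y^\circ)<\dim Y$. Phase changes are linear isomorphisms that fix the frequencies, so they preserve $Y^\circ$ and the rank.

Split $Y^\circ$ according to the rank and repeat with $Y\setminus Y^\circ$. Doing this for every $k$ partitions $\D$ into countably many invariant submanifolds, called strata. Exhaust each stratum by an increasing sequence of nonempty compact sets. These can be made invariant, because the group of phase changes is compact. Let $\D_\ell$ be the union of the $\ell$th compact sets of the first $\ell$ strata. Each of these pieces is invariant under time shifts.

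{\em Reduction to a pointwise bound.} Suppose the conclusion fails. Then there are intervals $I_n$ with $|I_n|\to\infty$ and differences $d_n=\theta_n-\theta_n'$ with
\begin{align}\label{eq:contra}
\ip{d_n}{Wd_n}_{I_n}>\eta'\|d_n\|_{I_n}^2 .
\end{align}
After passing to a subsequence, $\theta_n$ and $\theta_n'$ each stay in one compact piece and their frequencies converge. Let $\mathcal F$ consist of $0$ and the limiting frequencies. Grouping terms by their limits,
\[
d_n(t)=\sum_{\nu\in\mathcal F}\mathrm{Re}\,\big(e^{\ii\nu_nt}a_{n\nu}(t)\big),\qquad
a_{n\nu}(t)=c_{n\nu}-c'_{n\nu}e^{\ii\Delta_{n\nu}t},
\]
with $\nu_n\to\nu$ and $\Delta_{n\nu}\to0$. If $\nu=0$, or if $\nu$ comes from only one of the two signals, we take $\Delta_{n\nu}=0$ and set any missing phasor to zero. In all other cases $|c_{n\nu}'|$ is bounded above and away from zero.

Let $\kappa_n>0$ be the root mean square of $(a_{n\nu})_\nu$ over $I_n$, and let $\Delta_n=\max_\nu|\Delta_{n\nu}|$. The standard deviation of $e^{\ii\Delta t}$ over an interval of length $L$ is comparable to $\min\{1,|\Delta|L\}$, and so is its oscillation. Hence $\min\{1,\Delta_n|I_n|\}=O(\kappa_n)$. It follows that
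\[
\Delta_n=o(\kappa_n),\qquad\sup_{I_n}|a_{n\nu}|=O(\kappa_n),\qquad\sup_{I_n}|\dot a_{n\nu}|=o(\kappa_n).
\]
Since $W$ is Lipschitz on the imaginary axis, $Wd_n$ has the same expansion on $I_n$, with $W(\ii\nu)a_{n\nu}+o(\kappa_n)$ in place of $a_{n\nu}$. By integration by parts, the oscillating products have mean $o(\kappa_n^2)$. With $\beta_0=1$ and $\beta_\nu=1/2$ for $\nu>0$, we get
\[
\frac{\ip{d_n}{Wd_n}_{I_n}}{|I_n|}=\frac1{|I_n|}\int_{I_n}\psi_n\dd t+o(\kappa_n^2),\qquad
\psi_n=\sum_\nu\beta_\nu\,a_{n\nu}^*W(\ii\nu)a_{n\nu}.
\]
In the same way, $\|d_n\|_{I_n}^2/|I_n|\ge\kappa_n^2/2-o(\kappa_n^2)$. So \eqref{eq:contra} gives times $s_n\in I_n$ with
\begin{align}\label{eq:point}
\psi_n(s_n)\ge\eta'\kappa_n^2/3\quad\text{for all large }n .
\end{align}

{\em Contradiction.} Shift both signals by $s_n$. The differences of their grouped phasors are now $e^{\ii\nu_ns_n}a_{n\nu}(s_n)$. Along a subsequence, the shifted parameters converge within their compact pieces to those of two members $\theta,\theta'$ of $\D$.

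If $\theta\ne\theta'$, then $\kappa_n$ is bounded away from zero. Moreover, $\psi_n(s_n)$ tends to $\ip{\theta-\theta'}{W(\theta-\theta')}_{\rm av}\le0$. This contradicts \eqref{eq:point}.

If $\theta=\theta'$, both sequences lie in the same stratum. By the constant rank theorem, it has coordinates $(p_1,p_2)$ near $\theta$ in which the frequency vector is a bi-Lipschitz function of $p_1$ alone. Let $\theta_n''$ have the first coordinate of the shifted $\theta_n$ and the second coordinate of the shifted $\theta_n'$. Then $\theta_n''\in\D$ has exactly the frequencies of $\theta_n$, and its phasors are within $O(\Delta_n)=o(\kappa_n)$ of those of the shifted $\theta_n'$. Apply the hypothesis on $W$ to the shifted $\theta_n$ minus $\theta_n''$. It gives $\psi_n(s_n)\le o(\kappa_n^2)$, which again contradicts \eqref{eq:point}.

\subsection{Proof of Lemma \ref{lem:est}}

Each component $\varphi$ of $f$, or of $\Lambda f$, is a combination of at most $K=K(\ell)$ exponentials $e^{\ii\w t}$ with real $\w$. The Tur\'an--Nazarov inequality \cite{nazarov} states that
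\[
\sup_{J'}|\varphi|\le(C|J'|/|E|)^{K-1}\sup_E|\varphi|
\]
for every interval $J'$ and every $E\subset J'$ of positive measure, with an absolute constant $C$. On at least half of any interval $J$ we have $|\varphi|^2\le2\|\varphi\|_J^2/|J|$. Therefore
\begin{align}\label{eq:growth}
|f(t)|\le C_\ell|J|^{-1/2}\big(1+\dist(t,J)/|J|\big)^K\|f\|_J ,
\end{align}
where $C_\ell$ denotes constants depending only on $\ell$, $M$ and $V$.

Each of $M$ and $V$ is a constant matrix plus a convolution whose kernel is bounded by $Ce^{-2\alpha|t|}$ for some $\alpha>0$. So for $|J|\ge1$, \eqref{eq:growth} also holds with $\Lambda f$ on the left. Taking $J=I$ gives \eqref{eq:sup}.

The left side of \eqref{eq:comm} is at most
\[
C\int e^{-2\alpha|t-t'|}\,|1_I(t')-1_I(t)|\,|f(t')|\dd t' .
\]
The integrand vanishes unless $|t-t'|\ge\max\{\dist(t,\partial I),\dist(t',I)\}$. Hence \eqref{eq:growth} gives \eqref{eq:comm}.

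For \eqref{eq:extra}, translate $P_n$ to $[0,L)$ with $L=n^5$. Then $J_n\subset[-L,0]$ and $|J_n|\ge L/64$. So $|\Lambda f|\le C_\ell L^{-1/2}\|f\|_{J_n}$ on $[-L,2L]$, which bounds $\|f\|_{P_n}$.

Let $\varphi$ be a component of $\Lambda f$. Its translates, restricted to $[0,L]$, span a space of dimension at most $K$. Choose an orthonormal basis $(\chi_j)$ of that space and write
\[
\varphi(t'+t'')=\sum_j\chi_j(t')\upsilon_j(t''),\qquad t'\in[0,L],\ t''\in[-L,L],
\]
with $\chi_j$ and $\upsilon_j$ zero outside these intervals. Then $\sum_j\|\upsilon_j\|^2\le C_\ell L\|f\|_{J_n}^2$, and $\varphi=L^{-1}\sum_j\chi_j*\upsilon_j$ on $[0,L]$. By H\"older's inequality and \eqref{eq:hy},
\[
\|\widehat{\chi_j*\upsilon_j}\|_{L_{4/3}}\le\|\widehat\chi_j\|_{L_4}\|\upsilon_j\|\le L^{1/4}\|\upsilon_j\| .
\]
By M.~Riesz's theorem, multiplying a signal by the indicator of an interval increases the $L_{4/3}$ norm of its Fourier transform by at most an absolute factor. Thus $\|\Lambda f\|_*\le C_\ell L^{-1/4}\|f\|_{J_n}$, which completes \eqref{eq:extra}.

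\end{document}
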